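\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathsf{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\re}{\operatorname{Re}}

\title{Stabilizing linear systems with fractional noise through the underlying Brownian motion, and infinite-horizon backward stochastic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study infinite-horizon linear quadratic control of constant-coefficient systems with multiplicative fractional noise of Hurst parameter $H>1/2$. The control acts on the drift and on the coefficient of the underlying Brownian motion. We compute the smallest exponent $\chi$ for which adapted controls achieve second moments of size $\exp(\chi t^{2H})$, in two settings.

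The first setting has any state dimension, and the control can prescribe the whole Brownian coefficient. Then $\chi<0$ for all initial states exactly when a Kalman-type condition holds. In particular, a hyperbolic fractional coefficient, however small, makes the optimal cost finite whatever the other coefficients are.

The second setting has a scalar state, any number of noises, and no control that acts on the drift alone. The optimal cost is finite if the fractional coefficient makes an angle smaller than $45^\circ$ with the controlled noise directions, and infinite if the angle is larger. With a single, controlled noise and a nonzero fractional coefficient, linear Markov feedback achieves finite cost for $H<H_c\approx0.857$ and fails for $H>H_c$.

Under the Kalman-type condition, or the strict angle condition, the optimal control is given by the minimal solution of an infinite-horizon backward stochastic Riccati equation.
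\end{abstract}

\section{Introduction}
We consider the problem of minimizing
\begin{equation}\label{cost}
J(u;x)=\E\int_0^\infty\big(\langle SX_t,X_t\rangle+\langle Ru_t,u_t\rangle\big)\,dt
\end{equation}
over adapted $\R^k$-valued controls $u$, where the state $X_t\in\R^d$ satisfies $X_0=x$ and
\begin{equation}\label{state}
dX_t=(AX_t+Bu_t)\,dt+\sum_{j=1}^m(C_jX_t+D_ju_t)\,dW^j_t+\sum_{j=1}^mF_jX_t\circ dW^{H,j}_t .
\end{equation}
Here $W^H$ is a fractional Brownian motion with $H\in(1/2,1)$, $W$ is its underlying Brownian motion, and the integral against $W^H$ is pathwise. All matrices are constant, and $S,R$ are symmetric and positive definite.

Without the fractional term, the optimal cost is finite exactly when the system is mean-square stabilizable, and it is then given by an algebraic Riccati equation \cite{AZ,SY}. Noise in the control channel limits what can be stabilized. For $d=k=m=1$, $F=0$ and $D\ne0$, the condition is
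\begin{equation}\label{classical}
2A+C^2<(B+CD)^2/D^2 .
\end{equation}
This is a form of the uncertainty threshold principle of Athans, Ku and Gershwin \cite{AKG}. For Kalman-type criteria in the Brownian case, see L\"u and Wang \cite{LW}.

With fractional noise, infinite-horizon linear quadratic (LQ) problems have been solved when the noise is additive, by Kleptsyna, Le Breton and Viot \cite{KLV} and by Duncan, Maslowski and Pasik-Duncan \cite{DMP}. For multiplicative noise on a finite horizon, Hu and Zhou \cite{HZ} found the best Markov control for a scalar state. Han, Hu and Li \cite{HHL} recently treated the scalar version of \eqref{state} on a finite horizon. They expressed the optimal control through a backward stochastic Riccati equation (BSRE) and observed that it is not Markovian.

Their work raises two questions. Does the optimal cost stay finite as the horizon grows, and how much is lost by ignoring the memory? One might expect a negative answer to the first, since the uncontrolled scalar state has second moment $\exp(2F^2t^{2H}+o(t^{2H}))$. We show that the fractional term can instead remove the threshold \eqref{classical}. Define
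\begin{equation}\label{chi}
\chi(u;x)=\limsup_{t\to\infty}t^{-2H}\log\E\Big[|X_t|^2+\int_t^{t+1}|u_s|^2ds\Big],\qquad \chi(x)=\inf_u\chi(u;x),
\end{equation}
where $u$ runs over the admissible controls of Section 2. If $\chi(x)<0$, the optimal cost is finite. Our answers involve the constant
\[
\rho_H^2=\frac{\Gamma(\frac32-H)}{\Gamma(H+\frac12)\,\Gamma(2-2H)}\in(0,1).
\]

\emph{Any dimension.} Assume that $u\mapsto(D_1u,\dots,D_mu)$ is onto $(\R^d)^m$. Theorem \ref{main} states that
\[
\chi(x)=-2\rho_H^2\,\lambda(x)^2,\qquad \lambda(x)=\sup\{\lambda\ge0:x\in\V_\lambda\},
\]
where the $\V_\lambda$ are explicit invariant subspaces that do not depend on $H$. In particular, if some real linear combination of the $F_j$ has no eigenvalue on the imaginary axis, the optimal cost is finite for all $A$, $B$ and $C_j$.

\emph{Scalar state.} Let $d=1$, and regard $F$ as a vector in $\R^m$ and $D$ as an $m\times k$ matrix. Assume $B\ker D=0$, since otherwise the state can be steered to zero. Split $F=F_\parallel+F_\perp$ along and orthogonal to the range of $D$. Theorem \ref{scalar} states that for $x\neq0$
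\[
\chi(x)=2\big(|F_\perp|^2-|F_\parallel|^2\big)^+-2\rho_H^2\big(|F_\parallel|^2-|F_\perp|^2\big)^+ .
\]
The threshold $|F_\parallel|=|F_\perp|$ depends neither on $H$ nor on the sizes of the coefficients.

\emph{Markov feedback.} In the same scalar setting, the best exponent for linear feedback with a deterministic gain is $2|F|^2-4\rho_H^2|F_\parallel|^2$ (Theorem \ref{markov}). For the system of \cite{HHL} with constant coefficients and $DF\ne0$, adapted controls therefore always achieve finite cost. Every linear Markov feedback has infinite cost once $H>H_c\approx0.857$.

\emph{The Riccati equation.} Suppose that $\V_\lambda=\R^d$ for some $\lambda>0$ in the first setting, or that $|F_\parallel|>|F_\perp|$ in the second. Then the matrix BSRE on $[0,\infty)$ has a minimal nonnegative solution, which gives the optimal cost and the optimal feedback (Theorem \ref{bsre}).

The mechanism is as follows. Control of the Brownian coefficient lets us concentrate the state on a rare event, on which $W$ has a drift of order $t^{H-1/2}$. On that event $W^H$ has a drift of order $t^{2H-1}$, which contracts some directions. The price of the concentration and the gain from the contraction are both of order $t^{2H}$ in the exponent. In several dimensions the main difficulty is to identify the span of the directions contracted along different noise paths. We do this by complex analysis of the fractional kernel (Proposition \ref{span}).

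Several ideas come from elsewhere. The surjectivity assumption, and the reading of the state equation as a backward equation, are due to Peng \cite{Peng}. We combine Gaussian isoperimetry with translations of rough paths as in Cass, Litterer and Lyons \cite{CLL}. Proposition \ref{span} uses the classical antilocality of fractional operators; compare \cite{SG}. A correlation threshold of the same form as our angle condition appears in Gassiat's work on moment explosions in volatility models \cite{Gas}. The Markov problem is related to the approximation of $W^H$ by martingales \cite{SSM}. Section 5 relies on Tang's theorem \cite{T1,T2}.

Section 2 collects estimates on the kernel and on linear flows. Section 3 computes the exponent in any dimension. Section 4 treats scalar states and Markov feedback. Section 5 solves the BSRE, and Section 6 discusses what remains open.

\section{Preliminaries}
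Let $W$ be the coordinate process on $m$-dimensional Wiener space, let $(\mathcal F_t)$ be its augmented filtration, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. The letter $\Cc$ denotes constants that may change from line to line. Put $\alpha=H-\frac12$ and $\kappa=\sqrt{2H}\,\rho_H$. As in \cite{HHL},
\[
W^H_t=\int_0^tZ(t,s)\,dW_s,\qquad Z(t,s)=\int_s^tZ'(r,s)\,dr,\qquad Z'(r,s)=\alpha\kappa\Big(\frac rs\Big)^\alpha(r-s)^{\alpha-1}.
\]
The function $Z(t,\cdot)$ is decreasing, $Z(t,s)\le\kappa(t/s)^\alpha(t-s)^\alpha$, and $Z(ct,cs)=c^\alpha Z(t,s)$.

For $h\in L^2_{\rm loc}$, let $\|h\|_t$ be its norm in $L^2(0,t)$ and put $\I h(t)=\int_0^tZ'(t,s)h_s\,ds$. Adding the drift $h$ to $W$ adds the drift $\I h$ to $W^H$. The Cauchy--Schwarz inequality and direct integration give
\begin{equation}\label{kernel}
\int_s^t\I|h|\le(t-s)^H\|h\|_t,\qquad \I[s^\alpha](t)=\kappa t^{2\alpha},\qquad \int_s^\infty\frac{Z(t,s)}{t^{2H+1}}\,dt=\frac{\kappa}{2H}s^{-\alpha-1}.
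\end{equation}
By the second formula, $\rho_H$ is the correlation between $W^{H,1}_1$ and $\int_0^1s^\alpha dW^1_s$.

For $y\in\R^m$ write $F(y)=\sum_jy_jF_j$, and similarly for other families of matrices. Let $\Psi$ solve the Young equation $d\Psi=\sum_jF_j\Psi\circ dW^{H,j}$ with $\Psi_0=I$. By the product rule, $X$ solves \eqref{state} exactly when $\Psi^{-1}X$ solves the linear It\^o equation with coefficients
\begin{equation}\label{transformed}
\Psi^{-1}A\Psi,\qquad\Psi^{-1}B,\qquad\Psi^{-1}C_j\Psi,\qquad\Psi^{-1}D_j .
\end{equation}
So \eqref{state} has a unique solution for each progressively measurable $u$ with locally square integrable paths. We call $u$ \emph{admissible} if $\E\int_0^T(|X_t|^2+|u_t|^2)\,dt<\infty$ for all $T$.

The following lemma is the source of $\rho_H$ in all our lower bounds.

\begin{lemma}\label{weights}
Let $a>0$, $b\ge0$ and $c>b^2\rho_H^2/(4a)$. There is an integer $N$ with the following property. For every integer $n_0\ge N$ and every nonnegative $g\in L^2_{\rm loc}$, some integer $n\in[n_0,Nn_0]$ satisfies
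\[
b\int_0^nZ(n,s)g_s\,ds-a\|g\|_n^2<cn^{2H}.
\]
\end{lemma}
\begin{proof}
Suppose that no such $n$ exists. Then $\|g\|_n\le(b/a)n^H$ at all integers of $[n_0,Nn_0]$. Fix $c'\in(b^2\rho_H^2/(4a),c)$. For large $N$, the first bound in \eqref{kernel} gives
\[
b\int_0^tZ(t,s)g_s\,ds-a\|g\|_t^2\ge c't^{2H}\qquad\text{for all real }t\in[n_0,Nn_0].
\]
Multiply by $t^{-2H-1}$ and integrate. The part $s<n_0$ of the first term contributes at most $\Cc$, because $\int_0^{n_0}Z(t,s)g_s\,ds\le\Cc n_0t^{2H-1}$. Using the last formula in \eqref{kernel} and $\|g\|_{Nn_0}\le\Cc(Nn_0)^H$, we obtain
\[
c'\log N\le\Cc+\frac1{2H}\int_{n_0}^{Nn_0}\big(b\kappa s^{-\alpha-1}g_s-as^{-2H}g_s^2\big)ds\le\Cc+\frac{b^2\rho_H^2}{4a}\log N .
\]
The constant $\Cc$ does not depend on $N$, $n_0$ or $g$, so this is false for large $N$.
\end{proof}

Next we describe linear flows pathwise. Fix $\gamma\in(\frac13,\frac12)$ with $\gamma>\alpha$ and $2\gamma+\alpha>1$, and put $\theta=\gamma+\alpha$. Let $\bw$ be a geometric $\gamma$-H\"older rough path on $[0,\infty)$, with first level $w$ starting at $0$. Let $[\bw]_n$ be its homogeneous H\"older norm on $[n,n+1]$. For $L\ge1$ set
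\[
\T_L=\{\bw:[\bw]_n\le L\text{ for all integers }n\ge0\},
\]
with the separable topology of rough path convergence on bounded intervals. Let $T_h\bw$ be the translation of $\bw$ by $\int_0^\cdot h$, and let $\bW$ be the Stratonovich lift of $W$. We use the following facts from \cite[Chapters 9, 10, 13 and 15]{FV}.
\begin{itemize}
\item Translation is continuous. So is the joint lift of $\bw$ with a $\theta$-H\"older path, since $\gamma+\theta>1$.
\item Linear rough equations have global solutions that depend continuously on the driver. On an interval where the driver has $1/\gamma$-variation norm $\omega\le1$, the transition matrix is within $\Cc\omega$ of $I$.
\item $P([\bW]_0\le\varepsilon)>0$ for every $\varepsilon>0$. Almost surely, the lift of $W+\int_0^\cdot h$ equals $T_h\bW$ for all $h\in L^2_{\rm loc}$.
\end{itemize}

\begin{lemma}\label{holder}
For $\bw\in\T_L$ put $w^H_t=\int_0^tZ(t,s)\,dw_s$. Then for $0<\delta\le1$,
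\[
|w^H_{t+\delta}-w^H_t|\le\Cc L(1+t)^\alpha\delta^\theta .
\]
The map $w\mapsto w^H$ is continuous from $\gamma$-H\"older to $\theta$-H\"older paths on bounded intervals.
\end{lemma}
\begin{proof}
By linearity we may take $L=1$, and the second claim follows from the same estimate. If $g\ge0$ is monotone or convex on an interval $J$, integration by parts gives
\[
\Big|\int_Jg\,dw\Big|\le\Cc\,(|J|^\gamma+|J|)\sup_Jg .
\]
If $t\le2\delta$ and $r\in\{t,t+\delta\}$, we sum over the intervals $[2^{-i-1}r,2^{-i}r]$ and get $|w^H_r|\le\Cc r^\theta\sum_i2^{i(\alpha-\gamma)}\le\Cc\delta^\theta$.

Let $t>2\delta$. For the same two values of $r$, $|\int_{t-\delta}^rZ(r,s)\,dw_s|\le\Cc\delta^\theta$. The rest of the increment is $\int_t^{t+\delta}\int_0^{t-\delta}Z'(r,s)\,dw_s\,dr$, and $Z'(r,\cdot)$ is convex. On $[2^{-i-1}t,2^{-i}t]$, $i\ge1$, we have $Z'\le\Cc2^{i\alpha}t^{\alpha-1}$. On $[t-2^{i+1}\delta,t-2^i\delta]\cap[t/2,t]$, $i\ge0$, we have $Z'\le\Cc(2^i\delta)^{\alpha-1}$. Summing over $i$ bounds the inner integral by $\Cc(\delta^{\theta-1}+t^\alpha)$.
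\end{proof}

Given matrices $G_0,\dots,G_m$, we can therefore solve the rough equation
\begin{equation}\label{flow}
d\Phi=\Big(G_0\,dt+\sum_{j=1}^mG_j\circ dw^j+\sum_{j=1}^mF_j\circ dw^{H,j}\Big)\Phi,\qquad\Phi_0=I .
\end{equation}
Write $\Phi^{\bw,h}$ for the solution driven by $T_h\bw$, and put $\Phi=\Phi^{\bW,0}$. Since the cross integrals are Young integrals, $\Phi$ also solves \eqref{flow} with Stratonovich integrals against $W$. The next lemma reduces \eqref{flow} to an ordinary differential equation.

\begin{lemma}\label{ode}
There is $\nu\in(0,1)$ such that, for $\bw\in\T_L$ and $h\in L^2_{\rm loc}$, we have $\Phi^{\bw,h}_t=N_tU_t$, where
\[
\dot U_t=\big(F(\I h(t))+Q_t\big)U_t,\qquad\|N_t^{\pm1}\|\le2,\qquad N_n=I\ \text{ at integers }n,
\]
\[
\|Q_t\|\le\Cc_L|h_t|+\Cc_L(1+t)^{-\nu}\big(|\I h(t)|+(1+t)^{2\alpha}\big).
\]
For fixed $t$ and $h$, the matrices $N_t$ and $Q_t$ are continuous in $\bw\in\T_L$.
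\end{lemma}
\begin{proof}
Choose $\nu_1\in(\alpha/\theta,2\alpha)$ and put $\nu=\min\{\gamma\nu_1,\theta\nu_1-\alpha,2\alpha-\nu_1\}$. Divide $[n,n+1]$ into $\lceil\Cc_1(1+n)^{\nu_1}\rceil$ equal intervals, and let $[s,s+\delta]$ be one of them. By Lemma \ref{holder}, the untranslated driver has variation norm at most $\Cc_L(\delta^\gamma+(1+n)^\alpha\delta^\theta)$ there. So if $\Cc_1$ is large, $\phi_t=\Phi^{\bw,0}_t(\Phi^{\bw,0}_s)^{-1}$ satisfies $\|\phi_t-I\|\le\frac1{10}(1+n)^{-\nu}$ on this interval.

Put $\Delta_t=\sum_{j\ge1}h^j_tG_j+F(\I h(t))$. Variation of constants gives $\Phi^{\bw,h}_t=\phi_tV_t$ with $\dot V=\phi^{-1}\Delta\phi V$. This is clear for smooth drivers and extends by continuity. Set $G_*=\delta^{-1}\log\phi_{s+\delta}$ and $N_t=\phi_te^{-(t-s)G_*}$. Then $N=I$ at both endpoints, $\|N_t-I\|\le\frac12(1+n)^{-\nu}$, and $U=N^{-1}\Phi^{\bw,h}$ solves
\[
\dot U=(G_*+N^{-1}\Delta N)U .
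\]
Since $\|G_*\|\le\Cc_L(1+n)^{\nu_1}$, all the claims follow.
\end{proof}

\begin{lemma}\label{borell}
There are i.i.d.\ random variables $d_n\geq0$, with $d_n$ depending on the increments of $W$ on $[n,n+1]$, such that $\E e^{ad_n^2}<\infty$ for all $a<\frac12$ and the following holds. Almost surely, $\bW=T_h\bw$ for some $\bw\in\T_1$ and some $h$ with $\int_n^{n+1}|h|^2=d_n^2$ for all $n$. Moreover, $\sup_{t\le T}\|\Phi_t^{\pm1}\|$ has moments of all orders.
\end{lemma}
\begin{proof}
Choose a compact set $\mathcal A\subset C([0,1];\R^m)$ of positive Wiener measure on which $[\bW]_0\le1$ and the translation identity holds. Let $d_n$ be the Cameron--Martin distance from $W_{n+\cdot}-W_n$ to $\mathcal A$. It is attained when it is finite. Borell's inequality \cite{Bor} gives $P(d_n>r)\le P(\xi>r-\Cc)$ for a standard normal variable $\xi$. Concatenating the minimizers gives $h$ and $\bw$. Finally, Lemma \ref{ode} and \eqref{kernel} give $\log\|\Phi_t^{\pm1}\|\le\Cc_T(1+\|h\|_T)$ for $t\le T$.
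\end{proof}

\section{The optimal exponent in any dimension}
In this section we make the following assumption.
\begin{enumerate}
\item[(H3.1)] The map $D:u\mapsto(D_1u,\dots,D_mu)$ is onto $(\R^d)^m$.
\end{enumerate}
Let $D^+$ be a right inverse of $D$ and write $Cx=(C_jx)_j$. Every control has the form $u=D^+(z-CX)+v$, with $z_j=C_jX+D_ju$ and $v\in\ker D$. Define $\hat A=A-BD^+C$, and define $\hat B_j$ by $BD^+z=\sum_j\hat B_jz_j$. The state equation becomes
\[
dX=\Big(\hat AX+\sum_j\hat B_jz_j+Bv\Big)dt+\sum_jz_j\,dW^j+\sum_jF_jX\circ dW^{H,j}.
\]
In \eqref{flow} take $G_0=\hat A+\frac12\sum_j\hat B_j^2$ and $G_j=\hat B_j$. By It\^o's formula, the state equation is equivalent to
\begin{equation}\label{mart}
d(\Phi^{-1}X)=\Phi^{-1}Bv\,dt+\sum_j\Phi^{-1}(z_j-\hat B_jX)\,dW^j .
\end{equation}

Call a subspace \emph{invariant} if it is invariant under $\hat A$, all $\hat B_j$ and all $F_j$. For a unit vector $e\in\R^m$ and $\lambda\ge0$, let $E_\lambda(e)\subset\R^d$ be the spectral subspace of $F(e)$ for the eigenvalues with real part at most $-\lambda$. Define
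\[
\V_\lambda=\text{the smallest invariant subspace containing $B\ker D$ and all }E_\lambda(e),\ |e|=1 .
\]
This space does not depend on the choice of $D^+$, because another choice changes $\hat A$ and $\hat B_j$ by maps into $B\ker D$. It decreases in $\lambda$, and $\V_0=\R^d$.

\begin{theorem}\label{main}
Assume (H3.1), and let $\lambda(x)=\sup\{\lambda\ge0:x\in\V_\lambda\}\in[0,\infty]$. Then
\[
\chi(x)=-2\rho_H^2\,\lambda(x)^2\qquad\text{for every }x\in\R^d .
\]
\end{theorem}

\begin{corollary}\label{kalman}
Assume (H3.1). Then $\chi(x)<0$ for all $x$ if and only if $\V_\lambda=\R^d$ for some $\lambda>0$. This condition holds in each of the following cases.
\begin{enumerate}
\item[(i)] Some $F(e)$ has no eigenvalue on the imaginary axis.
\item[(ii)] Some $F(e)$ has an eigenvalue off the imaginary axis, and the only invariant subspaces are $\{0\}$ and $\R^d$.
\end{enumerate}
\end{corollary}
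The corollary follows from the theorem, because $\V_\lambda$ is constant for small $\lambda>0$ and $F(-e)=-F(e)$.

\subsection{The lower bound}
The next proposition holds for any flow \eqref{flow}. It does not use (H3.1).

\begin{proposition}\label{stop}
Suppose that all eigenvalues of all $F(e)$, $|e|=1$, have real part in $(-\lambda,\lambda)$. Let $c>2\rho_H^2\lambda^2$. For every large $n_0$ there is a bounded integer-valued stopping time $\tau\ge n_0$ such that
\[
\E\big[\|\Phi_n^{-1}\|^2\mathbf 1_{\{\tau=n\}}\big]\le e^{cn^{2H}}\qquad\text{for all }n .
\]
\end{proposition}
\begin{proof}
We first show that for each $\varepsilon>0$ and all large $t$, uniformly in $\bw\in\T_1$ and $h$,
\begin{equation}\label{growth}
\log\|(\Phi^{\bw,h}_t)^{-1}\|\le\lambda\int_0^t|\I h|+\varepsilon\big(\|h\|_t^2+t^{2H}\big).
\end{equation}
Let $P_l$ be the operator of averaging over $l$ equal subintervals of $(0,t)$. Let $\varphi(r,s)=H(2H-1)|r-s|^{2H-2}$ be the covariance density of $W^H$. For a scalar $f$ with $|f|\le1$, put $g=f-P_lf$. Then
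\[
\|\I^*g\|_t^2=\iint g(r)g(s)\varphi(r,s)\,dr\,ds\le4\|\varphi-(P_l\otimes P_l)\varphi\|_{L^1((0,t)^2)}.
\]
By duality and scaling, $\int_0^t|\I h-P_l\I h|\le\varepsilon_lt^H\|h\|_t$, where $\varepsilon_l\to0$ does not depend on $t$.

By compactness of the unit sphere, $\|e^{F(y)}\|\le\Cc_0e^{\lambda|y|}$ for all $y\in\R^m$. Apply Gronwall's lemma on each of the $l$ subintervals to the equation for $U^{-1}$ from Lemma \ref{ode}. This gives
\[
\log\|U_t^{-1}\|\le l\log\Cc_0+\lambda\int_0^t|\I h|+\Cc\varepsilon_lt^H\|h\|_t+\Cc_0\int_0^t\|Q\| .
\]
Splitting at $\sqrt t$ and using \eqref{kernel}, we get $\int_0^t(1+s)^{-\nu}|\I h|\le(t^{H/2}+t^{H-\nu/2})\|h\|_t$. Hence $\int_0^t\|Q\|\le o(1)(t^H\|h\|_t+t^{2H})$. Choosing first $l$ and then $t$ large proves \eqref{growth}.

Now choose $\varepsilon\in(0,\frac16)$ with $c-3\varepsilon>\rho_H^2\lambda^2/(\frac12-3\varepsilon)$. Let $\tau$ be the first integer $n\ge n_0$ such that
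\[
2\log\|\Phi_n^{-1}\|\le\big(\tfrac12-\varepsilon\big)\sum_{i<n}d_i^2+(c-\varepsilon)n^{2H}.
\]
By Lemma \ref{borell}, the expectation in the statement is at most $\Cc^ne^{(c-\varepsilon)n^{2H}}$, which suffices for large $n_0$. It remains to see that $\tau$ is bounded. Take $h$ from Lemma \ref{borell}. If $n_0\le n<\tau$, then \eqref{growth} gives
\[
2\lambda\int_0^nZ(n,s)|h_s|\,ds-\big(\tfrac12-3\varepsilon\big)\|h\|_n^2>(c-3\varepsilon)n^{2H}.
\]
Lemma \ref{weights} therefore gives $\tau\le Nn_0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let $\lambda>\lambda(x)$, so that $x\notin\V_\lambda$. We pass to $\R^d/\V_\lambda$ and denote the induced objects by a bar. No $\bar F(e)$ has an eigenvalue with real part at most $-\lambda$. Applying this to $-e$ as well, we see that $\bar\Phi$ satisfies the hypothesis of Proposition \ref{stop}.

Let $u$ be admissible. The drift in \eqref{mart} vanishes in the quotient. By Lemma \ref{borell} and the Burkholder--Davis--Gundy inequality, $\bar\Phi^{-1}\bar X$ is a martingale. For $c>2\rho_H^2\lambda^2$, optional stopping gives
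\[
0<|\bar x|\le\sum_{n\ge n_0}\big(e^{cn^{2H}}\,\E|X_n|^2\big)^{1/2}.
\]
If $\chi(u;x)<-c$, the right side tends to $0$ as $n_0\to\infty$, which is impossible. So $\chi(u;x)\ge-c$. Let $c\downarrow2\rho_H^2\lambda^2$ and then $\lambda\downarrow\lambda(x)$.
\end{proof}

\subsection{Stable trajectories and their span}
Fix $\lambda>0$, a unit vector $e$ and an integer $T_0\ge0$. Only $T_0=0$ is needed for Theorem \ref{main}; the general case is used in Section 5. Put $E=E_\lambda(e)$, and let $\Pi$ be the spectral projection of $F(e)$ onto $E$. Define
\[
h^*_t=2\lambda\kappa t^\alpha e,\qquad\varsigma(t)=2\lambda\rho_H^2t^{2H}.
\]
Then $\I h^*=\dot\varsigma\,e$ and $\frac12\|h^*\|_t^2=\lambda\varsigma(t)$.

A \emph{pair} $(h,v)$ consists of smooth deterministic functions with values in $\R^m$ and $\ker D$. We require that both vanish on a neighborhood of $[0,T_0]$, and that $h=h^*$ and $v=0$ for large $t$. For a pair,
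\begin{equation}\label{asym}
\I h(t)=\dot\varsigma(t)e+O(t^{2\alpha-1}),\qquad|h_t|=o(\dot\varsigma(t)).
\end{equation}
A \emph{trajectory} for $(\bw,h,v)$ is a function of the form
\[
Y_t=\Phi^{\bw,h}_t\Big(Y_0+\int_0^t(\Phi^{\bw,h}_s)^{-1}Bv_s\,ds\Big).
\]
We call it \emph{stable} if $\limsup_{t\to\infty}\varsigma(t)^{-1}\log|Y_t|\le-\lambda$.

We recall the Lyapunov--Perron construction \cite{Cop}.

\begin{lemma}\label{lp}
Let $G$ have no eigenvalue with real part $-\mu$, and let $\Pi_\mu$ be its spectral projection for the real parts less than $-\mu$. Suppose that $\sup_{s\ge s_0}\|P_s\|$ is smaller than a constant depending on $G$ and $\mu$. Then for each $\xi$ in the range of $\Pi_\mu$, the equation $y'=(G+P_s)y$ has exactly one solution with $\Pi_\mu y_{s_0}=\xi$ and $\sup_{s\ge s_0}e^{\mu s}|y_s|<\infty$.

This solution satisfies $|y_s|\le\Cc e^{-\mu(s-s_0)}|\xi|$. Its values are continuous under pointwise convergence of $P$. It is differentiable in $P\in L^\infty$ for the weighted supremum norm.
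\end{lemma}
\begin{proof}
The function $\tilde y_s=e^{\mu(s-s_0)}y_s$ must be a bounded solution of
\[
\tilde y_s=e^{(s-s_0)(G+\mu I)}\xi+\int_{s_0}^\infty\mathcal G(s-r)P_r\tilde y_r\,dr,
\]
where $\mathcal G$ is the exponentially decaying Green function of $G+\mu I$. The Neumann series converges uniformly, and each of its terms has the stated properties.
\end{proof}

Fix $\lambda'\in(0,\lambda)$ such that $F(e)$ has no eigenvalue with real part in $(-\lambda,-\lambda']$. For $G=F(e)$ and $\mu\in[\lambda',\lambda)$ we then have $\Pi_\mu=\Pi$.

\begin{lemma}\label{family}
Let $(h,v)$ be a pair and let $\ba\in\T_L$. Every stable trajectory for $(\ba,h,v)$ belongs to a family $Y(\bw)$, $\bw\in\T_L$, of stable trajectories for $(\bw,h,v)$ with the following properties. Each $Y_t(\bw)$ is continuous in $\bw$, and
\[
\sup_{\bw\in\T_L}|Y_t(\bw)|\le\exp\big(-\lambda\varsigma(t)+o(t^{2H})\big),
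\]
with a locally bounded right side.
\end{lemma}
\begin{proof}
By Lemma \ref{ode} and \eqref{asym}, for large $t$ the function $y=N^{-1}Y$ solves $dy/d\varsigma=(F(e)+P)y$, where $P\to0$ uniformly over $\T_L$. For $\mu\in[\lambda',\lambda)$, Lemma \ref{lp} shows that the solutions of order $O(e^{-\mu\varsigma})$ form a space of dimension $\dim E$. These spaces are nested, so they coincide, and they consist of the stable solutions.

Fix a large integer $T$, and let $Y(\bw)$ be the stable trajectory with the same value of $\Pi Y_T$ as the given one. Continuity follows from Lemmas \ref{ode} and \ref{lp} and from the continuity of the flow. On bounded intervals the flows and their inverses are bounded uniformly over $\T_L$. Applying Lemma \ref{lp} from a starting time that depends on $\mu$, we get a uniform bound $\Cc_\mu e^{-\mu\varsigma}$ for each $\mu<\lambda$.
\end{proof}

For a single noise path, the stable trajectories with $v=0$ fill only $\dim E$ dimensions. The next result shows what is gained by varying the path.

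\begin{proposition}\label{span}
Let $\ba\in\T_L$ be constant after time $T_0$. Let $\mathcal S$ be the linear span of the vectors $Y_{T_0}$, where $Y$ runs over the stable trajectories for $(\ba,h,v)$ and $(h,v)$ runs over all pairs. Then $\mathcal S$ contains the smallest invariant subspace that contains $E$ and $B\ker D$.
\end{proposition}
\begin{proof}
For $t>T_0$, the path $a^H$ has derivative $\pi(t)=\int_0^{T_0}Z'(t,s)\,da_s$. This function extends holomorphically to $\mathbb H=\{\re t>T_0\}$, and it is bounded on $\{\re t\ge T_0+1\}$ because $2\alpha<1$. After $T_0$, trajectories solve
\begin{equation}\label{frozen}
\dot Y=\big(G_0+F(\pi)+\hat B(h)+F(\I h)\big)Y+Bv .
\end{equation}
In the time variable $\varsigma$ the coefficient tends to $F(e)$, so Lemma \ref{lp} applies directly.

Let $\Xi_t$ be the transition matrix of \eqref{frozen} from $T_0$ to $t$ when $h=0$. It extends holomorphically to $\mathbb H$, and $\|\Xi_t^{\pm1}\|\le\Cc e^{\Cc|t|}$ for $\re t\ge T_0+1$.

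\emph{Step 1: a first variation.} Fix $p\perp\mathcal S$, a pair $(h,v)$ and a stable trajectory $Y$. Let $p_t$ solve the adjoint of the homogeneous part of \eqref{frozen}, with $p_{T_0}=p$.

By Lemma \ref{lp}, the adjoint solutions of order $O(e^{\lambda'\varsigma})$ form a space of dimension $d-\dim E$. Their pairing with a stable homogeneous solution is constant and tends to $0$. So this space is exactly the annihilator of the stable trajectories for $(\ba,h,0)$. Hence $p_t=O(e^{\lambda'\varsigma(t)})$, and the functions
\[
b_j(t)=\langle p_t,\hat B_jY_t\rangle,\qquad f_j(t)=\langle p_t,F_jY_t\rangle
\]
are $O(e^{-ct^{2H}})$ for some $c>0$.

Let $\eta$ be smooth with compact support in $(T_0,\infty)$. By Lemma \ref{lp}, there are stable trajectories $Y^\varepsilon$ for $(\ba,h+\varepsilon\eta,v)$ with $Y^0=Y$, whose derivative $Y'=\partial_\varepsilon Y^\varepsilon|_{\varepsilon=0}$ is $O(e^{-\mu\varsigma})$ for some $\mu>\lambda'$. The function $\langle p_t,Y'_t\rangle$ therefore vanishes at infinity. It vanishes at $T_0$ because $Y^\varepsilon_{T_0}\in\mathcal S$. Its derivative is $\sum_j(\eta^jb_j+f_j\,\I\eta^j)$. Integrating, and using that $\eta$ is arbitrary, we obtain
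\begin{equation}\label{identity}
-\frac{r^\alpha b_j(r)}{\alpha\kappa}=\int_r^\infty(t-r)^{\alpha-1}t^\alpha f_j(t)\,dt,\qquad r>T_0 .
\end{equation}

\emph{Step 2: $f_j$ is analytic.} There is $T_1>T_0$ such that $h$ and $v$ vanish on $[0,T_1]$. On $(T_0,T_1)$, the functions $b_j$ and $f_j$ agree with
\[
\tilde b_j(t)=p^\top\Xi_t^{-1}\hat B_j\Xi_tY_{T_0},\qquad\tilde f_j(t)=p^\top\Xi_t^{-1}F_j\Xi_tY_{T_0},
\]
which are holomorphic on $\mathbb H$. We claim that $f_j=\tilde f_j$ on all of $(T_0,\infty)$.

Fix $T_2>T_1$ and put $\omega(t)=t^\alpha(f_j-\tilde f_j)(t)$. For $r\in(T_0,T_1)$, equation \eqref{identity} says that
\[
\int_{T_1}^{T_2}(t-r)^{\alpha-1}\omega(t)\,dt=-\frac{r^\alpha\tilde b_j(r)}{\alpha\kappa}-\int_{T_2}^\infty(t-r)^{\alpha-1}t^\alpha f_j(t)\,dt-\int_r^{T_2}(t-r)^{\alpha-1}t^\alpha\tilde f_j(t)\,dt .
\]
The right side is holomorphic in the strip $T_0<\re r<T_2$; in the last term, integrate along the segment from $r$ to $T_2$. The left side is holomorphic on $\mathbb C\setminus[T_1,\infty)$. The two sides agree on the slit strip, so the left side has no jump across $(T_1,T_2)$. Up to sign, that jump equals
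\[
2i\sin(\pi\alpha)\int_{T_1}^r(r-t)^{\alpha-1}\omega(t)\,dt .
\]
Abel's integral operator is injective, so $\omega=0$ on $(T_1,T_2)$. This proves the claim.

\emph{Step 3: $\tilde f_j$ and $\tilde b_j$ vanish.} The function $g(\zeta)=\tilde f_j(T_0+1+\zeta)$ is of exponential type in $\{\re\zeta\ge0\}$. By Step 2 it is $O(e^{-c\zeta^{2H}})$ on the positive axis. Fix $q\in(1,2H)$, and for $l\ge1$ put $g_l(\zeta)=g(\zeta)e^{l\zeta^q}$.

Since $\cos(q\pi/2)<0$, the functions $g_l$ are bounded on the imaginary axis by a constant $\Cc$ independent of $l$. Each $g_l$ is bounded on the positive axis and has order at most $q<2$. The Phragm\'en--Lindel\"of principle in the two quadrants shows that $g_l$ is bounded in the half-plane, and therefore $|g_l|\le\Cc$ there. Letting $l\to\infty$ gives $g=0$.

Thus $f_j=\tilde f_j=0$. By \eqref{identity}, $b_j=0$, and so $\tilde b_j=0$. Since $p\perp\mathcal S$ and $Y$ were arbitrary, the space $\mathcal S_t=\Xi_t\mathcal S$ is invariant under all $\hat B_j$ and $F_j$, for every $t>T_0$.

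\emph{Step 4: conclusion.} By Step 3 and variation of constants, the evolution of $\mathcal S_t$ does not change if we add combinations of the $\hat B_j$ and $F_j$ to the coefficient of the equation. This has two consequences. First, for every $h$, the homogeneous flow of \eqref{frozen} maps $\mathcal S$ onto $\mathcal S_t$. Second, removing $F(\pi)$ gives $\mathcal S_t=e^{(t-T_0)G_0}\mathcal S$.

Fix $h$. By the first consequence, $\mathcal S_t$ contains the values $Y_t$ of all stable trajectories with $v=0$. For large $t$, Lemma \ref{lp} shows that $\Pi$ maps these values onto $E$. The projection $\Pi$ is a polynomial in $F(e)$, so it preserves $\mathcal S_t$. Hence $E\subset\mathcal S_t$ for all large $t$.

Next, a trajectory that vanishes for large $t$ is stable. Letting $v$ approximate a point mass at $t$ shows that $B\ker D\subset\mathcal S_t$.

So for large $T$, the space $\bigcap_{t\ge T}\mathcal S_t$ contains $E$ and $B\ker D$ and is invariant under all $\hat B_j$ and $F_j$. By analyticity it equals $\bigcap_{t\in\R}e^{tG_0}\mathcal S$. It is therefore contained in $\mathcal S$ and invariant under $G_0$, hence also under $\hat A$.
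\end{proof}

\subsection{Construction of the control}
Stable trajectories depend on the whole future of the noise. We turn them into adapted state processes by conditioning. Let $\bW^{T_0}$ denote $\bW$ stopped at $T_0$.

\begin{proposition}\label{synth}
Let $Y(\bw)$, $\bw\in\T_L$, be a family as in Lemma \ref{family}, and let $\varepsilon\in(0,1]$. On the event $\{\bW^{T_0}\in\T_L\}$ there is a solution $(X,u)$ of \eqref{state} on $[T_0,\infty)$ such that
\[
\E_{T_0}\Big[|X_t|^2+\int_t^{t+1}|u_s|^2ds\Big]\le\exp\big(-2\rho_H^2\lambda^2t^{2H}+o(t^{2H})\big),
\]
with a deterministic, locally bounded right side. Moreover, $X_{T_0}=y_\varepsilon(\bW^{T_0})$, where $y_\varepsilon$ is continuous and $y_\varepsilon(\ba)\to Y_{T_0}(\ba)$ as $\varepsilon\to0$.
\end{proposition}
\begin{proof}
The events $\mathcal A_n=\{[T_{-h}\bW]_n\le\varepsilon\}$, $n\ge T_0$, are independent of each other and of $\mathcal F_{T_0}$. The set $\{[\bW]_n\le\varepsilon\}$ is symmetric under $W\mapsto-W$. The Cameron--Martin formula and Jensen's inequality therefore give
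\[
P(\mathcal A_n)\ge P([\bW]_0\le\varepsilon)\exp\Big(-\frac12\int_n^{n+1}|h|^2\Big).
\]
Let $\mathbb Q$ be the law obtained by conditioning the increments of $W$ on each $[n,n+1]$, $n\ge T_0$, on the event $\mathcal A_n$. On the uncompleted $\sigma$-field at time $t$ it has a density $\zeta_t$ with respect to $P$. The martingale $\zeta$ is continuous, bounded on bounded intervals and independent of $\mathcal F_{T_0}$. It satisfies
\begin{equation}\label{density}
\E\zeta_n^2=\prod_{T_0\le i<n}P(\mathcal A_i)^{-1}\le\exp\big(\lambda\varsigma(n)+o(n^{2H})\big).
\end{equation}

On the given event, $\mathbb Q$-almost surely, $\bw=T_{-h}\bW$ belongs to $\T_L$ and $\Phi=\Phi^{\bw,h}$. Define
\[
X_t=\zeta_t\,\E^{\mathbb Q}_t[Y_t(\bw)],\qquad\text{so that}\qquad\Phi_t^{-1}X_t=\zeta_t\,\E_t^{\mathbb Q}[Y_0(\bw)]+\zeta_t\int_0^t\Phi_s^{-1}Bv_s\,ds .
\]
The first term on the right is a $P$-martingale. So $\Phi^{-1}X$ has drift $\Phi^{-1}B\zeta v$. By martingale representation, $X$ satisfies \eqref{mart} with $\zeta v$ in place of $v$ and with suitable processes $z_j$. This defines $u$. Lemma \ref{family} gives
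\begin{equation}\label{pointwise}
|X_t|\le\zeta_t\exp\big(-\lambda\varsigma(t)+o(t^{2H})\big).
\end{equation}

To bound $z$ on $[n,n+1]$, multiply \eqref{mart} by $\Phi_n$ and use the It\^o isometry. On $\{\zeta_t>0\}$, Lemma \ref{ode} gives $\|(\Phi_t\Phi_n^{-1})^{\pm1}\|\le\exp(\Cc(1+n)^{2\alpha})$. After $\zeta$ reaches $0$, both $X$ and $z$ vanish. Since $v$ has compact support, \eqref{pointwise} yields
\[
\E_{T_0}\int_n^{n+1}|z_t|^2dt\le\exp\big(-2\lambda\varsigma(n)+o(n^{2H})\big)\,\E\zeta_{n+1}^2 .
\]
Together with \eqref{density} and \eqref{pointwise}, this proves the bound, because $\lambda\varsigma(t)=2\rho_H^2\lambda^2t^{2H}$.

Finally, $y_\varepsilon(\ba)$ is the average of the bounded continuous function $Y_{T_0}$ over concatenations of $\ba$ with an independent future. That future has norm at most $\varepsilon$ on each unit interval. The last claims follow by dominated convergence.
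\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Take $T_0=0$ and $\lambda>0$. By linearity of \eqref{state}, the set $\{x:\chi(x)\le-2\rho_H^2\lambda^2\}$ is a linear subspace, so it is closed. By Lemma \ref{family} and Proposition \ref{synth}, it contains the space $\mathcal S$ of Proposition \ref{span} for $\ba=0$ and for every $e$. A sum of invariant subspaces is invariant, so it contains $\V_\lambda$. This proves the bound when $\lambda(x)>0$.

If $\lambda(x)=0$, repeat the proof of Proposition \ref{synth} with $h=0$, $v=0$ and $Y_t(\bw)=\Phi^{\bw,0}_tx$. Lemma \ref{ode} gives $|Y_t|\le\exp(o(t^{2H}))$ uniformly on $\T_1$. Hence $\chi(x)\le0$.
\end{proof}

\section{Scalar systems and Markov feedback}
Now let $d=1$, with $k$ and $m$ arbitrary. We regard $C$ and $F$ as vectors in $\R^m$ and $D$ as an $m\times k$ matrix. If $B\ker D\ne0$, a control in $\ker D$ multiplies the uncontrolled solution by $(1-t)^+$, so $\chi=-\infty$. We therefore assume the following.
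\begin{enumerate}
\item[(H4.1)] $d=1$ and $B\ker D=0$.
\end{enumerate}
The symbols $\parallel$ and $\perp$ denote the components along and orthogonal to the range of $D$. Put $\lambda=|F_\parallel|$ and $\sigma=|F_\perp|$.

\begin{theorem}\label{scalar}
Assume (H4.1) and let $x\ne0$. Then
\[
\chi(x)=2(\sigma^2-\lambda^2)^+-2\rho_H^2(\lambda^2-\sigma^2)^+ .
\]
The optimal cost is finite if $\lambda>\sigma$ and infinite if $\lambda<\sigma$.
\end{theorem}
\begin{proof}
By (H4.1), $Bu=\beta\cdot Du$ for some $\beta$ in the range of $D$. Put
\[
\ell=\beta+C_\perp,\qquad a=A-\beta\cdot C+|\beta|^2-\tfrac12|\ell|^2,\qquad\Phi_t=\exp(F\cdot W^H_t+\ell\cdot W_t+at).
\]
By It\^o's formula, the state equation is equivalent to
\begin{equation}\label{smart}
X=\Phi M,\qquad dM=\xi\cdot dW,\qquad\Phi\xi=Du+(C_\parallel-\beta)X .
\end{equation}
Thus $\xi$ can be any process with values in the range of $D$. We take $u$ orthogonal to $\ker D$ in the constructions below.

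\emph{Upper bound.} If $\lambda=0$, take $M=x$. Otherwise, rotate the noise so that $F_\parallel\cdot W=\lambda W^1$ and $F_\perp\cdot W=\sigma W^2$. When $\sigma=0$, the terms involving $W^2$ are omitted. Write $\Delta^j_i=W^j_{i+1}-W^j_i$. Fix an integer $T_0\ge1$ and parameters $\vartheta\in[0,1)$ and $c\ge0$. For $i\ge T_0$ put
\[
\eta_i=-\vartheta\Delta^2_{i-1}-ci^\alpha,\qquad\mathcal A_i=\{|\Delta_i^1-\eta_i|\le1\}.
\]
Define $M_t=x$ for $t\le T_0$, and
\[
M_t=M_i\,\frac{P(\mathcal A_i|\mathcal F_t)}{P(\mathcal A_i|\mathcal F_i)},\qquad i\le t\le i+1,\quad i\geq T_0 .
\]
Then $M$ is a stochastic integral against $W^1$. Also, $P(\mathcal A_i|\mathcal F_i)\ge\Cc^{-1}e^{-\eta_i^2/2}$, and $\E[|M_t|\mid W^2]=|x|$.

Fix $n$. Put $\omega_i=\int_i^{i+1}Z(n,s)\,ds$ for $T_0\le i<n$, and $\omega_i=0$ otherwise. Let $\Sigma_n=\sum_i\omega_i(\lambda\Delta_i^1+\sigma\Delta^2_i)$. The step functions equal to $n^{-\alpha}\omega_i$ on $[i/n,(i+1)/n)$ converge in $L^2(0,1)$ to $Z_1=Z(1,\cdot)$. So $F\cdot W_n^H-\Sigma_n$ has variance $o(n^{2H})$. It follows that $\sup_{n\le t\le n+1}\Phi_te^{-\Sigma_n}$ has $L^p$ norm at most $\exp(o(n^{2H}))$ for every $p<\infty$.

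Let $q>2$ satisfy $(q-1)\vartheta^2<1$. Where $M_{n+1}\ne0$ we have $\Delta_i^1\le\eta_i+1$ for $T_0\le i\le n$. Also $\sum_i\omega_i\le n^{H+1/2}$. Writing $|M|^q=|M|\,|M|^{q-1}$ and conditioning on $W^2$, we get
\[
\E|e^{\Sigma_n}M_{n+1}|^q\le e^{o(n^{2H})}\,\E\exp\Big(\frac{q-1}2\sum_{i=T_0}^n\eta_i^2+q\sum_i\omega_i(\lambda\eta_i+\sigma\Delta_i^2)\Big).
\]
The last expectation is a product of one-dimensional Gaussian integrals. With $g(s)=cs^\alpha$ and norms in $L^2(0,1)$, it equals $\exp(\Lambda_qn^{2H}+o(n^{2H}))$, where
\[
\Lambda_q=\frac{\|(q-1)\vartheta g+q(\sigma-\lambda\vartheta)Z_1\|^2}{2(1-(q-1)\vartheta^2)}+\frac{q-1}2\|g\|^2-q\lambda\langle g,Z_1\rangle .
\]
The process $e^{\Sigma_n}M_t$ is a martingale on $[n,n+1]$. By H\"older's inequality and the Burkholder--Davis--Gundy inequality, the control given by \eqref{smart} is admissible and $\chi(u;x)\le2\Lambda_q/q$. Letting $q\downarrow2$ gives $\chi(u;x)\le\Lambda_2$.

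Recall that $\|Z_1\|=1$ and $\langle g,Z_1\rangle=\rho_H\|g\|$. We now choose the parameters.
\begin{itemize}
\item If $\lambda>\sigma$, take $\vartheta=\sigma/\lambda$. Then $\Lambda_2=\|g\|^2/(2(1-\vartheta^2))-2\lambda\rho_H\|g\|$. Its minimum over $c$ is $-2\rho_H^2(\lambda^2-\sigma^2)$.
\item If $\lambda<\sigma$, take $c=0$ and $\vartheta=\lambda/\sigma$. Then $\Lambda_2=2(\sigma^2-\lambda^2)$.
\item If $\lambda=\sigma$, take $c=0$ and let $\vartheta\uparrow1$. Then $\Lambda_2=2\sigma^2(1-\vartheta)/(1+\vartheta)\to0$.
\end{itemize}

\emph{Lower bound.} Write $\Phi=\Phi^\parallel\Phi^\perp$, where $\Phi^\parallel_t=\exp(F_\parallel\cdot W_t^H+\beta\cdot W_t)$. The two factors are functionals of the independent processes $W_\parallel$ and $W_\perp$. For an admissible control, $M$ is a martingale in $L^r$ for every $r<2$.

Let $N$ be a martingale in the filtration of $W_\perp$, with $N_0=1$ and moments of all orders. Then $M$ and $N$ have zero covariation, and $MN$ is a martingale. Let $\tau$ be a stopping time of $W_\parallel$ with finitely many values. Optional stopping, the Cauchy--Schwarz inequality and independence give
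\begin{equation}\label{dual}
|x|\le\sum_t\|X_t\|_{L^2}\,\big\|\mathbf 1_{\{\tau=t\}}/\Phi^\parallel_t\big\|_{L^2}\,\big\|N_t/\Phi_t^\perp\big\|_{L^2}.
\end{equation}

First take $\tau=t$ and $N_t=(\Phi_t^\perp)^2/\E(\Phi_t^\perp)^2$. This gives
\[
\E X_t^2\ge\exp\big(2(\sigma^2-\lambda^2)t^{2H}+o(t^{2H})\big).
\]
It proves the lower bound for $\lambda\le\sigma$, and it shows that the cost is infinite for $\lambda<\sigma$.

Now let $\lambda>\sigma$. Take $\tau$ from Proposition \ref{stop}, applied to $\Phi^\parallel$ and to any number larger than $\lambda$. Take $N$ from the construction above, applied with $\vartheta=0$ and with $(\Phi,\lambda,\sigma)$ replaced by $(1/\Phi^\perp,\sigma,0)$. If $\sigma=0$, take $N=1$. Then $N$ is bounded on bounded intervals, and
\[
\|N_n/\Phi^\perp_n\|_{L^2}^2\le\exp\big(-2\rho_H^2\sigma^2n^{2H}+o(n^{2H})\big).
\]
Letting $n_0\to\infty$ in \eqref{dual} gives $\chi(u;x)\ge-2\rho_H^2(\lambda^2-\sigma^2)$.
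\end{proof}

By a \emph{linear Markov feedback} we mean a control $u_t=\Upsilon_tX_t$ with a deterministic, locally square integrable gain $\Upsilon$.

\begin{theorem}\label{markov}
Assume (H4.1) and let $x\ne0$. The minimum of $\chi(u;x)$ over linear Markov feedbacks is
\[
\chi_M=2|F|^2-4\rho_H^2|F_\parallel|^2 .
\]
If $\chi_M<0$, some such feedback has finite cost. If $\chi_M>0$, all of them have infinite cost.
\end{theorem}
\begin{proof}
In \eqref{smart} we have $\xi=\psi M$, where $\psi=D\Upsilon+C_\parallel-\beta$ is an arbitrary deterministic, locally square integrable function with values in the range of $D$. So $X_t$ is lognormal, and
\begin{align*}
\log\E X_t^2&=\log x^2+2at-\|\psi\|_t^2+2\|\psi+\ell+FZ(t,\cdot)\|_t^2\\
&=\|\psi\|_t^2+4\int_0^tZ(t,s)F_\parallel\cdot\psi_s\,ds+2|F|^2t^{2H}+O\big(\sqrt t\,\|\psi\|_t+t^{H+1/2}\big).
\end{align*}
The choice $\psi_s=-2\kappa s^\alpha F_\parallel$ attains $\chi_M$.

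For the converse, fix $\varepsilon\in(0,1)$. For large $n$ and all $t\in[n,n+1]$, the last formula and \eqref{kernel} give
\[
\log\E X_t^2\ge(1-\varepsilon)\|\psi\|_n^2-4\lambda\int_0^nZ(n,s)|\psi_s|\,ds+(2|F|^2-\varepsilon)n^{2H}.
\]
By Lemma \ref{weights}, for infinitely many $n$ the right side is at least
\[
\Big(2|F|^2-\frac{4\rho_H^2\lambda^2}{1-\varepsilon}-2\varepsilon\Big)n^{2H}.
\]
Letting $\varepsilon\downarrow0$ proves both the lower bound and the last claim.
\end{proof}

In terms of $\alpha$, we have $\rho_H^2=\Gamma(1-\alpha)/(\Gamma(1+\alpha)\Gamma(1-2\alpha))$. Since $\Gamma'/\Gamma$ is increasing, $\rho_H^2$ decreases strictly from $1$ to $0$ as $H$ goes from $\frac12$ to $1$. Let $H_c$ be the unique solution of $\rho_H^2=\frac12$. Numerically, $H_c\approx0.857$.

\begin{corollary}
Let $d=k=m=1$, $DF\ne0$ and $x\ne0$. For all $A,B,C$ and all $H\in(\frac12,1)$, the optimal cost over adapted controls is finite. The optimal cost over linear Markov feedbacks is finite if $H<H_c$ and infinite if $H>H_c$.
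\end{corollary}

\section{Solution to the infinite-horizon Riccati equation}
For symmetric matrices $K\ge0$ and $\Theta=(\Theta_1,\dots,\Theta_m)$, put
\[
\mathcal R=R+\sum_jD_j^\top KD_j,\qquad\mathcal L=B^\top K+\sum_jD_j^\top(KC_j+\Theta_j).
\]
The matrix version of the BSRE of \cite{HHL}, posed on $[0,\infty)$, is
\begin{equation}\label{riccati}
\begin{aligned}
-dK={}&\Big[A^\top K+KA+S+\sum_j(C_j^\top KC_j+C_j^\top\Theta_j+\Theta_jC_j)-\mathcal L^\top\mathcal R^{-1}\mathcal L\Big]dt\\
&+\sum_j(F_j^\top K+KF_j)\circ dW^{H,j}-\sum_j\Theta_j\,dW^j .
\end{aligned}
\end{equation}
A \emph{solution} is an adapted pair in which $K$ is continuous and nonnegative and $\Theta$ has locally square integrable paths.

\begin{theorem}\label{bsre}
Assume one of the following.
\begin{enumerate}
\item[(a)] (H3.1) holds, and $\V_\lambda=\R^d$ for some $\lambda>0$.
\item[(b)] (H4.1) holds, and $|F_\parallel|>|F_\perp|$.
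\end{enumerate}
Then \eqref{riccati} has a solution $(K,\Theta)$ such that $K$ is minimal among all solutions. For every $x$, we have $\min_uJ(u;x)=\langle K_0x,x\rangle$, and the unique optimal control is
\[
u_t=-\mathcal R_t^{-1}\mathcal L_tX_t .
\]
If instead (H4.1) holds and $|F_\parallel|<|F_\perp|$, then \eqref{riccati} has no solution.
\end{theorem}

Since the system is not Markovian, finiteness of the cost at time $0$ does not at once control it at later times. The next lemma supplies what is needed.

\begin{lemma}\label{invertible}
Assume (a) or (b), and let $T_0\ge1$ be an integer. There is a matrix-valued solution $(\mathbf X,\mathbf U)$ of \eqref{state}, whose columns have finite cost, such that $\mathbf X_t$ is invertible for all $t\le T_0$.
\end{lemma}
\begin{proof}
In case (b), use the control built in the proof of Theorem \ref{scalar} with $x=1$. It has $X=\Phi$ on $[0,T_0]$.

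In case (a), let $L$ be an integer and let $\ba\in\T_L$ be constant after $T_0$. By Proposition \ref{span}, applied to the various $e$, there are $d$ stable trajectories whose values at $T_0$ form a basis. For small $\varepsilon$, the corresponding vectors $y_\varepsilon(\ba)$ of Proposition \ref{synth} also form a basis. By continuity, they remain a basis for all pasts in a neighborhood of $\ba$ in $\T_L$. By separability, countably many of these neighborhoods, over all $L$, cover almost every past.

We paste the solutions along an $\mathcal F_{T_0}$-measurable partition and multiply on the right by the inverse of the initial matrix. This gives a matrix solution on $[T_0,\infty)$ that starts from $I$. The sum $\mathcal C$ of the $\mathcal F_{T_0}$-conditional costs of its columns is almost surely finite.

Let $N_t=\E_t[(1+\mathcal C)^{-1}]$. This is a bounded, strictly positive martingale. By \eqref{mart}, $\mathbf X_t=N_t\Phi_t$ is a solution on $[0,T_0]$. After $T_0$, continue with the solution just built, multiplied on the right by $N_{T_0}\Phi_{T_0}$. The total cost is finite by Lemma \ref{borell} and the Burkholder--Davis--Gundy inequality.
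\end{proof}

\begin{proof}[Proof of Theorem \ref{bsre}]
We work with the state $\Psi^{-1}X$, the coefficients \eqref{transformed} and the weight $\Psi^\top S\Psi$. By the product rule, $(K,\Theta)$ solves \eqref{riccati} exactly when $(\Psi^\top K\Psi,\Psi^\top\Theta\Psi)$ solves the Brownian BSRE with these coefficients. The two feedback laws correspond. We keep the same letters for the transformed objects.

We use Tang's theorem \cite{T1,T2}. It concerns a finite horizon, a Brownian filtration, bounded progressively measurable coefficients, bounded nonnegative state and terminal weights, and a uniformly positive control weight. It states that the BSRE has a unique solution with $K$ bounded and nonnegative and $\Theta$ square integrable. Moreover, $\langle K_ty,y\rangle$ is the optimal conditional cost from $(t,y)$, and this cost is attained. The horizon may be a bounded stopping time: set all coefficients except $R$ to zero afterwards.

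Let $\tau_n=n\wedge\inf\{t:\|\Psi_t\|+\|\Psi_t^{-1}\|\ge n\}$. Let $K^n$ be the solution with horizon $\tau_n$ and terminal value $0$, extended by zero. By their control interpretation, the $K^n$ increase to a limit $\bar K$.

Let $(\mathbf X,\mathbf U)$ be as in Lemma \ref{invertible}. Its total cost matrix $\mathbf C$ is integrable. Using the control $\mathbf U\mathbf X_t^{-1}y$ from $(t,y)$ gives
\[
K^n_t\le(\mathbf X_t^{-1})^\top\,\E_t[\mathbf C]\,\mathbf X_t^{-1},\qquad t\le T_0 .
\]
The right side is continuous in $t$. Since $T_0$ is arbitrary, $\bar K$ has locally bounded paths. So the stopping times $\sigma_l=\tau_l\wedge\inf\{t:\|\bar K_t\|>l\}$ increase to infinity. For $l\ge\|\bar K_0\|$, continuity of each $K^n$ gives $\|\bar K\|\le l$ on $[0,\sigma_l]$.

Let $\hat K$ be the solution with horizon $\sigma_l$ and terminal value $\bar K_{\sigma_l}$. For $n\ge l$, the process $K^n$ is the solution with the same horizon and terminal value $K^n_{\sigma_l}$. Hence $\bar K\le\hat K$ on $[0,\sigma_l]$.

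For the reverse inequality, start from a point $y$ at time $s=t\wedge\sigma_l$. Let $J^n$ be the expected cost with terminal weight $K^n_{\sigma_l}$, and let $u^n$ minimize it. Since $R>0$, the $u^n$ are bounded in $L^2$. Let $u$ be the weak limit of a subsequence. Each $J^i$ is convex and continuous, so along that subsequence
\[
J^i(u)\le\liminf_nJ^i(u^n)\le\lim_nJ^n(u^n)=\E\langle\bar K_sy,y\rangle .
\]
Letting $i\to\infty$ gives $\E\langle\hat K_sy,y\rangle\le\E\langle\bar K_sy,y\rangle$. Hence $\hat K_s=\bar K_s$ almost surely. The solutions for different $l$ are therefore consistent. They define a solution $(K,\Theta)$ on $[0,\infty)$ with $K_t=\bar K_t$ almost surely for each $t$.

Now let $(K',\Theta')$ be any solution. Its closed-loop equation is a linear It\^o equation with locally square integrable coefficients, so it can be solved from any $(t,y)$. By It\^o's formula, $\langle K'X,X\rangle$ plus the accumulated cost is a nonnegative local martingale. So the conditional cost of this feedback is at most $\langle K'_ty,y\rangle$. This gives $K^n\le K'$ for all $n$, and hence $K\le K'$.

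Applied to $(K,\Theta)$ itself, the same bound shows that its feedback $u^*$ satisfies
\[
J(u^*;x)\le\langle K_0x,x\rangle=\lim_n\langle K_0^nx,x\rangle\le\inf_uJ(u;x).
\]
So $u^*$ is optimal, and it is unique by strict convexity. Finally, we have seen that any solution yields a control of finite cost. The last claim therefore follows from Theorem \ref{scalar}.
\end{proof}

\section{Conclusion and discussion}
We have computed the optimal mean-square exponent of \eqref{state} on the scale $t^{2H}$, in every dimension under (H3.1) and for every scalar system. The outcome depends on how the fractional noise is correlated with the controlled Brownian motion. In the scalar case under (H4.1), a nonzero fractional term that is independent of the controlled noise always makes the cost infinite. The same term always makes the cost finite when it is built from the controlled noise.

The following example shows the role of the invariant subspaces. Let $d=k=2$, $m=1$, $D=I$, $B=C=0$ and $F=\operatorname{diag}(1,0)$, and write $A=(a_{ij})$. If $a_{21}\ne0$, then $\V_1=\R^2$, and $\chi(x)=-2\rho_H^2$ for every $x\ne0$. So the second coordinate is stabilized, however large $a_{22}$ is, although it carries no fractional noise. If $A$ is diagonal and $x_2\ne0$, then $\chi(x)=0$. The mean of the second coordinate is then $e^{a_{22}t}x_2$ for every admissible control, and the optimal cost is finite exactly when $a_{22}<0$.

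Thus the exponent alone does not decide whether the cost is finite when $\chi(x)=0$. We leave this question open, including the borderline cases $|F_\parallel|=|F_\perp|$ and, for Markov feedback, $H=H_c$. We also do not treat $d\ge2$ without (H3.1), nonlinear Markov feedback, or uniqueness for \eqref{riccati} beyond minimality.

\end{document}
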